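# Approximate Capacity and Stability Regions for Layered Packet Erasure Broadcast Channels with Feedback and Any Number of Exchangeable or Independent Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Layered Packet Erasure Broadcast Channel (LPE-BC) with Channel Output Feedback (COF), with $K$ users and $Q$ layers. Li, Tuninetti, Devroye and Seferoglu gave an outer bound for every $K$ and an inner bound for $K=2$. Here an inner bound with inter-user and inter-layer coding is derived for every $K$, and is used to measure how far the outer bound is from capacity. If the users' channel states are exchangeable (for instance i.i.d.), one quarter of the outer bound is achievable for all $K$ and $Q$. If the states are only independent, no constant factor is possible: the largest ratio between the outer bound and the capacity region, over all such channels and all $Q$, is $(1+o(1))\ln K/\ln\ln K$. For independent users, the largest gain of inter-layer coding over separate coding of the layers has the same asymptotic value. The results hold for every finite packet alphabet, and carry over to the stability region when the terminals share randomness.

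## I. Introduction

The LPE-BC was introduced by Tse and Yates [2] as a high-SNR model of the fading Gaussian Broadcast Channel (BC). In each slot the transmitter sends an ordered list of packets, called layers, and each user receives a prefix of random length. With COF the transmitter learns what every user has overheard, and can then serve several users with one coded packet.

The standard converse for such channels orders the users and lets each one see the outputs of its predecessors. The resulting channel is physically degraded, so feedback does not enlarge its capacity region. Intersecting over all orders gives the outer bound $\mathcal C^{\rm out}$ of [1, Theorem 1]. This paper asks how well $\mathcal C^{\rm out}$ describes the capacity region when both $K$ and $Q$ are arbitrary.

### A. Past Work

**Capacity results.** For one layer, $\mathcal C^{\rm out}$ is tight for two users [3], and for three users and symmetric channels [4], [5]. Wang [4] also reported numerical agreement between inner and outer bounds for larger $K$.

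For several layers, Li, Tuninetti, Devroye and Seferoglu [1] gave a two-user inner bound with inter-layer coding, and conditions for its optimality when $K=Q=2$. They left the analysis of more users open. For parallel erasure subchannels, Wang and Han [6] found the two-user capacity region, and Geng et al. [7] gave the $K$-user outer bound. Heindlmaier and Saeedi Bidokhti [8] solved the related two-user channel with memory.

For many users, Kannan, Raja and Viswanath [9] approximated the cut-set bound of erasure networks with feedback within logarithmic factors. Chen, Yang, Özgür and Goldsmith [10] bounded the degrees of freedom of a multi-antenna BC with outdated state information in parallel with a multicast link.

**Stability results.** The two-user single-layer stability region was found in [11], and a two-user multi-layer inner bound in [1]. The equivalence of Shannon capacity and stable capacity for memoryless networks was studied in [12].

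### B. Contributions

1. **An inner bound for all $K$ and $Q$** (Theorem 1). It codes across users and layers. For $K=2$ it contains the inner bound of [1].

2. **The capacity region within a factor 4 for exchangeable users** (Theorem 2). The factor applies to all rate vectors and does not depend on $K$, $Q$ or the state distribution.

3. **The exact asymptotic worst-case gap for independent users** (Theorem 3). The outer bound exceeds the capacity region by a factor of at most $(1+o(1))\ln K/\ln\ln K$. Channels with very many layers attain this factor, even when nonlinear codes are allowed.

4. **The exact asymptotic value of inter-layer coding for independent users** (Theorem 4). Its largest gain is also $(1+o(1))\ln K/\ln\ln K$, and is attained by i.i.d. users with $O(\ln^2K)$ layers.

Several tools come from earlier work. Indexing retransmissions by sets of users is the idea of [4], [5], [13]. The cut analysis of our random code follows [14], [15]. Lemma 1 is a $K$-user form of the single-letterization in [8], and Lemma 2 is a version of the equivalence in [12]. Example 2 adapts the strategy of [10], which sends high-order symbols on a multicast link.

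### C. Paper Organization

Section II gives the model. Section III contains the outer and inner bounds, and Section IV treats stability. Section V states the approximation theorems, Section VI describes the extremal channels, and Section VII concludes. The longer proofs are in the Appendices.

## II. System Model and Definitions

### A. Notation

We write $[n]=\{1,\dots,n\}$, $[x]^+=\max(x,0)$ and $H_n=\sum_{j\le n}1/j$. For a permutation $\pi$ of $[K]$, let $\pi[j]=\{\pi(1),\dots,\pi(j)\}$. Rates and entropies are measured in packets.

### B. LPE-BC Model

Packets take values in a finite alphabet $\mathcal X$ with $|\mathcal X|\ge2$. The input in slot $t$ is $(X_{1,t},\dots,X_{Q,t})$, and $X_t^q$ denotes its first $q$ entries. The state $\mathbf N_t=(N_{1,t},\dots,N_{K,t})\in\{0,\dots,Q\}^K$ is i.i.d. over time. User $k$ observes $Y_{k,t}=X_t^{N_{k,t}}$. Define
$$T_q=\{k:N_k\ge q\},\qquad p_q(S)=\Pr[T_q\cap S\ne\emptyset].$$
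The users are *independent* if $N_1,\dots,N_K$ are independent. They are *exchangeable* if the law of $\mathbf N$ is invariant under permutations.

As in [1], the transmitter knows the past states, and the receivers know the past and current states. All terminals share a random variable $\Omega$ that is independent of the data and the states.

### C. Definitions in Information Theory: Capacity Region

User $k$ wants an independent uniform message $W_k$ of $nR_k$ packets, to be sent in $n$ slots. The capacity region $\mathcal C$ is the closure of the set of rate vectors achievable with vanishing average error probability. It does not depend on $\Omega$, since the best value of $\Omega$ can be fixed.

Let $\mathcal C_q$ be the capacity region with COF of the single-layer channel with reception set $T_q$. Coding each layer separately achieves the Minkowski sum
$$\mathcal C^{\rm sep}=\mathcal C_1+\dots+\mathcal C_Q\subseteq\mathcal C .$$

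### D. Definitions in Queueing Theory: Stability Region

The arrival vectors are i.i.d. over slots with finite mean $\lambda=(\lambda_1,\dots,\lambda_K)$. Payloads are i.i.d. uniform on $\mathcal X$. Arrivals, payloads and states are mutually independent. A packet leaves its queue when its user has recovered its payload and serial number without error.

The system is stable if the vector of queue lengths converges in distribution to a finite random vector. The stability region $\mathcal S$ is the closure of the set of $\lambda$ for which some protocol is stable.

## III. Capacity Region

### A. Outer Bound of the LPE-BC with COF

By [1, Theorem 1], $\mathcal C\subseteq\mathcal C^{\rm out}$, where $\mathcal C^{\rm out}$ is the set of $R\in\mathbb R_+^K$ such that
$$\sum_k\omega_kR_k\le\sum_q\max_j\ \omega_{\pi(j)}\,p_q(\pi[j])\tag{1}$$
for all $\omega\in\mathbb R_+^K$ and all permutations $\pi$. The right side of (1) is the support function of a sum of $Q$ simplices. Hence $R\in\mathcal C^{\rm out}$ if and only if, for every $\pi$, there are time shares $x_{qj}\ge0$ with
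$$\sum_jx_{qj}\le1\quad(q\in[Q]),\qquad R_{\pi(j)}\le\sum_qx_{qj}\,p_q(\pi[j])\quad(j\in[K]).\tag{2}$$

The shares in (2) may be chosen afresh for each $\pi$, whereas a code is the same for all $\pi$. We use this observation in the following form.

**Lemma 1.** If $R\in\mathcal C$, there are nondecreasing functions $g_q:2^{[K]}\to[0,1]$ such that, whenever $k\notin S$ and $S'=S\cup\{k\}$,
$$R_k\le\sum_qp_q(S')\big(g_q(S')-g_q(S)\big).$$

*Proof.* Given a code of length $n$, let $U_t(S)=(W_S,Y_S^{t-1},\mathbf N^{t-1},\Omega)$ and
$$g_q(S)=1-\frac1n\sum_tH\big(X_{q,t}\mid X_t^{q-1},U_t(S)\big).$$
This function is nondecreasing and takes values in $[0,1]$. Put $V_t=(W_S,Y_{S'}^{t-1},\mathbf N^{t-1},\Omega)$.

The state $\mathbf N_t$ is independent of $(W_k,V_t,X_t^Q)$. The users in $S'$ jointly receive a prefix of the input, and this prefix includes layer $q$ with probability $p_q(S')$. Fano's inequality and the chain rule therefore give
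$$nR_k-o(n)\le\sum_tI(W_k;Y_{S',t}\mid\mathbf N_t,V_t)=\sum_{t,q}p_q(S')\,I(W_k;X_{q,t}\mid X_t^{q-1},V_t).$$
Since $V_t$ contains $U_t(S)$ and $(W_k,V_t)=U_t(S')$, the right side is at most $n\sum_qp_q(S')(g_q(S')-g_q(S))$. Passing to a convergent subsequence of the $g_q$ proves the claim. The same compactness argument covers limits of achievable rates. ∎

### B. Inner Bound of the LPE-BC with COF

*Description of the Protocol.* The protocol is specified by random sets $A_1,\dots,A_Q\subseteq[K]$, called *actions*, which are independent of the state. The terminals use $\Omega$ to draw i.i.d. copies $(A_{q,t})_{q\in[Q]}$ of them, one per slot.

After slot $t$, the packet $X_{q,t}$ receives the *label* $A_{q,t}\cup T_{q,t}$. For $A\ne\emptyset$, the *record* $M_t(A)$ lists the packets sent before slot $t$ whose labels contain $A$. If $A=\{k\}$, the record also includes $W_k$. The transmitter sends
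$$X_{q,t}=f_{q,t}\big(M_t(A_{q,t})\big),$$
where the $f_{q,t}$ are independent uniformly random functions into $\mathcal X$, also part of $\Omega$. If $A_{q,t}=\emptyset$, it sends a constant. Records contain packets from all layers, so the protocol codes across layers.

A *$k$-cut* is a family $\mathcal F$ of subsets of $[K]$, each containing $k$, such that

- $\{k\}\in\mathcal F$, and
- if $A\in\mathcal F$ and $k\in A'\subseteq A$, then $A'\in\mathcal F$.

For such a family let
$$\chi_{\mathcal F}(A,T)=\mathbf 1\big\{A\in\mathcal F\ \text{ and }\ (k\in T\ \text{ or }\ A\cup T\notin\mathcal F)\big\}.$$
This indicator is nondecreasing in $T$.

**Theorem 1 (Inner bound).** For every LPE-BC with COF and every choice of actions, $\mathcal C$ contains each $R\in\mathbb R_+^K$ with
$$R_k\le c_k:=\min_{k\text{-cuts }\mathcal F}\ \sum_q\mathbb E\,\chi_{\mathcal F}(A_q,T_q),\qquad k\in[K].\tag{3}$$

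The proof is in Appendix A.

For $K=2$, take $\Pr[A_q=\{k\}]=R_{k,q}/p_q(\{1,2\})$ and $A_q=\{1,2\}$ otherwise. Each user has two cuts, and (3) then recovers the inner bound of [1].

The sum in (3) is linear in the law of each $A_q$. We can therefore specify a protocol by the fraction of time that each layer spends on various random sets, and add their contributions. Unused time goes to $\emptyset$.

## IV. Stability Region

The next lemma transfers all our results to random arrivals.

**Lemma 2.** If some protocol is stable, then $\lambda\in\mathcal C$. If $(1+\varepsilon)\lambda\in\mathcal C$ for some $\varepsilon>0$, then some protocol is stable. Hence $\mathcal S=\mathcal C$.

The proof is in Appendix F.

## V. Approximate Optimality

**Theorem 2 (Exchangeable users).** For every $K$, every $Q$ and every exchangeable state distribution,
$$\tfrac14\,\mathcal C^{\rm out}\subseteq\mathcal C=\mathcal S\subseteq\mathcal C^{\rm out}.$$

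The proof is in Appendix B.

Let $\Gamma(K)$ be the least $\gamma$ such that $\mathcal C^{\rm out}\subseteq\gamma\,\mathcal C$ for all LPE-BCs with $K$ independent users and any number of layers.

**Theorem 3 (Independent users).** As $K\to\infty$,
$$\Gamma(K)=(1+o(1))\frac{\ln K}{\ln\ln K}.$$
More precisely, the following two statements hold.

(a) For independent users, any $Q$ and any integer $B\ge2$, we have $\mathcal C^{\rm out}\subseteq(\Lambda/H_B)\,\mathcal C^{\rm sep}$, where
$$\Lambda=\frac{1+B^{-1/2}}{1-B^{-1}}\big(B+\ln(KB^2)+4\big)+\frac{\ln(1+KB)}{\sqrt B}+4B(3+\ln B).$$

(b) For all positive integers $m,r,s$ with $mr<s$ and $ms\le K$,
$$\Gamma(K)\ge\frac{1-mr/s}{1/m+\ln(s/r)/H_s}.$$

Parts (a) and (b) are proved in Appendices C and D. They imply the asymptotic formula as follows.

- In (a), take $B=\lfloor\ln K/(\ln\ln K)^2\rfloor$. Then $\Lambda\sim\ln K$ and $H_B\sim\ln\ln K$.
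- In (b), take $m=\lceil\ln K\rceil$, $s=\lfloor K/m\rfloor$ and $r=\lfloor s/(m\ln m)\rfloor$. Then $mr/s\to0$, $\ln(s/r)\sim\ln\ln K$ and $H_s\sim\ln K$.

Finally, let $\Gamma^{\rm sep}(K)$ be the least $\gamma$ such that $\mathcal C\subseteq\gamma\,\mathcal C^{\rm sep}$ for all LPE-BCs with $K$ independent users and any number of layers.

**Theorem 4 (Gain of inter-layer coding).** As $K\to\infty$,
$$\Gamma^{\rm sep}(K)=(1+o(1))\frac{\ln K}{\ln\ln K}.$$
This value is attained by the sum rate of channels with i.i.d. users and $Q=\lceil\ln K\rceil^2+1$.

The proof is in Appendix E.

*Intuition.* Suppose that a layer reaches one of $s$ users at random. In (2), serving the $j$-th user takes time proportional to $1/j$, so the total is proportional to $H_s$. If other layers serve the first $r$ users, the total drops to about $\ln(s/r)$.

A layer heard by everyone does produce such a saving, which gives Theorem 4. But (2) also grants the saving when different sets of $r$ users need different, incompatible uses of the other layers. No code can realize that saving, which gives Theorem 3(b).

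## VI. Examples

### A. Example 1 (independent users for which the outer bound is loose)

Fix $m,r,s$ as in Theorem 3(b) and put $\beta=\ln(s/r)$. Form $m$ groups of users $G_\ell=\{(\ell,a):a\in[s]\}$, $\ell\in[m]$. Any remaining users receive nothing and have rate zero.

Let $L$ be large. We define *blocks* $b$ through weights $v_b(k)\ge0$; weights not listed are zero.

- For each $\ell\in[m]$ there is a *pool block*, which gives weight $\beta L^\ell$ to every user of $G_\ell$.
- For each $i=(i_1,\dots,i_m)\in[s]^m$ there is a *shared block*, which gives weight $s^{1-m}L^\ell$ to user $(\ell,i_\ell)$, for each $\ell\in[m]$.

Number the blocks $b=1,\dots,m+s^m$. For a large integer $M$, let block $b$ consist of $M^b$ consecutive layers, placed after block $b-1$. Independently for each $k$, let $N_k$ be the last layer of block $b$ with probability $v_b(k)M^{-b}$, and let $N_k=0$ with the remaining probability.

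For $q$ in block $b$ we have $\Pr[N_k\ge q]=M^{-b}(v_b(k)+O(1/M))$. By independence, as $M\to\infty$ with everything else fixed,
$$P_b(S):=M^bp_q(S)=\sum_{k\in S}v_b(k)+O(1/M).\tag{4}$$
The gap of Theorem 3(b) occurs along the rate vector $R^*$ with $R_k^*=L^\ell$ for $k\in G_\ell$.

### B. Example 2 (i.i.d. users that need inter-layer coding)

For $K\ge3$, let $a_0=\lceil\ln K\rceil$ and $Q=a_0^2+1$. Independently for each $k$, let $N_k=Q$ with probability $p$ and $N_k=1$ otherwise, where
$$1-(1-p)^K=H_{a_0}/a_0.$$
Appendix E shows that the protocol of Section III achieves sum rate $a_0$. Separate coding achieves at most $(1+o(1))\ln\ln K$.

## VII. Conclusions

For exchangeable users, the outer bound of [1] determines the capacity and stability regions within a factor 4, for any number of users and layers. For independent users, its worst-case factor is $(1+o(1))\ln K/\ln\ln K$, and so is the largest gain from inter-layer coding.

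These results do not give the exact capacity region, and the constant 4 is not claimed to be optimal. Example 1 uses a very large number of layers, so the worst-case factor for a prescribed $Q$ remains to be found. For arbitrarily dependent users the lower bound of Theorem 3(b) still applies, but no matching upper bound is proved here.

## Appendix A: Proof of Theorem 1

### A. Aim

We follow the records on which a wrong message disagrees with the true one, and show that it survives only through many collisions of the random functions. Since $\mathcal C$ is closed, we may assume that each user has $R_k<c_k$ or $R_k=0$.

### B. Proof

*Decoder.* For a candidate $w$ of $W_k$, user $k$ reconstructs, in time order, all packets whose labels contain $k$.

- If $k\in A_{q,t}$, it applies $f_{q,t}$ to its reconstruction of $M_t(A_{q,t})$. This is possible because every packet in that record has $k$ in its label.
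- If $k\in T_{q,t}\setminus A_{q,t}$, it uses the received packet.

The candidate *survives* if the reconstructed and received packets agree whenever $k\in A_{q,t}\cap T_{q,t}$. The true message always survives. It suffices to show that, with probability tending to one, no other candidate does.

*Typical states and actions.* Let $Z_t(\mathcal F)=\sum_q\chi_{\mathcal F}(A_{q,t},T_{q,t})$. For a fixed $k$-cut these variables are i.i.d., lie in $[0,Q]$, and have mean at least $c_k$. By Hoeffding's inequality and a union bound, with probability tending to one,
$$\sum_{t\in I}Z_t(\mathcal F)\ge|I|c_k-n^{2/3}\tag{5}$$
for all $k$-cuts $\mathcal F$ and all intervals $I\subseteq[n]$. Condition on the messages, and on states and actions that satisfy (5). Only the functions $f_{q,t}$ remain random.

*A wrong candidate.* Fix $w\ne W_k$. For $t\in[n+1]$, let $\mathcal F_t$ be the family of sets $A\ni k$ for which the reconstruction of $M_t(A)$ is wrong. Then $\mathcal F_t$ is a $k$-cut, it is determined by the functions of slots before $t$, and $\mathcal F_t\subseteq\mathcal F_{t+1}$.

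Put $J=2^{K-1}$. The sequence $(\mathcal F_t)$ is determined by the entry times of $J$ sets, so it has at most $(n+2)^J$ possible values. Each of them consists of at most $J$ constant stretches.

Fix one possible sequence $(F_t)$, and suppose that it occurs and that $w$ survives. Take a slot with $F_{t+1}=F_t$ and a layer with $\chi_{F_t}(A_{q,t},T_{q,t})=1$. The true and reconstructed arguments of $f_{q,t}$ differ, because $A_{q,t}\in F_t$. Their images must agree. Otherwise $w$ would be rejected if $k\in T_{q,t}$, and $A_{q,t}\cup T_{q,t}$ would be a new member of the family if $k\notin T_{q,t}$.

Given the functions of earlier slots, these collisions have probability $|\mathcal X|^{-Z_t(F_t)}$. Multiply over such slots, use (5), and sum over sequences and candidates. The probability that some wrong candidate survives is at most
$$|\mathcal X|^{nR_k}\,(n+2)^J\,|\mathcal X|^{-nc_k+Jn^{2/3}+JQ},$$
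which tends to zero. ∎

## Appendix B: Proof of Theorem 2

### A. Aim

We write the rate vector as a sum of symmetric rate vectors. For a symmetric vector on $m$ users, the time that (2) assigns to position $j$ is spent on actions formed by about $m/j$ random draws.

### B. The Actions

By exchangeability, $p_q(S)$ depends only on $|S|$; write it as $p_q(|S|)$. Let $R\in\mathcal C^{\rm out}$ and relabel the users so that $R_1\ge\dots\ge R_K\ge R_{K+1}:=0$. Take shares $x_{qj}$ from (2) for the identity permutation.

Put $d_m=R_m-R_{m+1}$. For $d_m>0$ and $j\le m$, let $x_{qj}^m=x_{qj}d_m/R_j$. Then
$$\sum_m\sum_{j\le m}x_{qj}^m\le1,\qquad\sum_qx_{qj}^m\,p_q(j)\ge d_m.\tag{6}$$

Let $D_a^m$ be the set of values taken by $a$ independent uniform draws from $[m]$. For each such pair $(m,j)$ and each integer $1\le a\le2m/j$, layer $q$ spends time $x_{qj}^m\,j/(2m)$ on $D_a^m$. By (6), the total time is at most one.

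Fix $k$, a $k$-cut $\mathcal F$, and $m\ge k$ with $d_m>0$. We show that the actions with index $m$ contribute at least $d_m/4$ to the sum in (3). Since $\sum_{m\ge k}d_m=R_k$, Theorem 1 and Lemma 2 then give the result.

### C. Contribution of One Action

Drop the superscript $m$ from $D_a^m$. For an infinite sequence of draws, let
$$\nu=\min\{a\ge1:\ k\in D_a\ \text{ or }\ D_a\cup\{k\}\notin\mathcal F\}.$$
Because $\mathcal F$ is a $k$-cut, $\nu>a$ if and only if $k\notin D_a$ and $D_a\cup\{k\}\in\mathcal F$. Each draw equals $k$ with probability $1/m$, so
$$\Pr[\nu=a]\ge\Pr[\nu\ge a]/m.\tag{7}$$

Condition on $\tau=|T_q\cap[m]|$. Then $T_q\cap[m]$ is a uniform $\tau$-subset of $[m]$. It can be generated by making $\tau$ fresh draws and completing their set of values to size $\tau$ at random. Replacing $T_q$ by this set of values can only decrease $\chi_{\mathcal F}$.

Consider the event that exactly one of the $a$ draws of the action equals $k$. List the other $a-1$ draws, followed by the $\tau$ fresh ones. The indicator equals one if this list has $a\le\nu<a+\tau$. Summing over the $a$ possible positions of $k$ gives
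$$\mathbb E[\chi_{\mathcal F}(D_a,T_q)\mid\tau]\ge\frac am\Pr[a\le\nu<a+\tau\mid\tau],\tag{8}$$
where $\nu$ is independent of $\tau$.

### D. Summing the Contributions

Let $\tau'=\min(\tau,\nu)$. The positive integers $a$ with $a\le\nu<a+\tau$ have sum $\tau'(2\nu-\tau'+1)/2$. By (8), the pair $(q,j)$ contributes at least
$$x_{qj}^m\,\frac j{4m^2}\,\mathbb E\big[\mathbf 1\{j\nu\le2m\}\,\tau'(2\nu-\tau'+1)\big].\tag{9}$$
We use the three inequalities
$$2\nu-\tau'+1\ge\nu+1,\qquad\tau'\ge\min\Big(\nu,\frac mj\Big)\min\Big(1,\frac{j\tau}m\Big),\qquad p_q(j)\le\mathbb E\min\Big(1,\frac{j\tau}m\Big),$$
the last being a union bound. When $\nu>m$, only $j=1$ can contribute, and we use $\tau'=\tau\le m$ in place of the first two. It follows that (9) is at least $x_{qj}^m\,p_q(j)\,\mathbb E\,w_j(\nu)$, where
$$w_j(\nu)=\begin{cases}\dfrac{\nu+1}{4m}\min\Big(\dfrac{j\nu}m,1\Big),&\nu\le m,\ j\nu\le2m,\\[2mm]\dfrac{2\nu-m+1}{4m},&m<\nu\le2m,\ j=1,\\[2mm]0,&\text{otherwise.}\end{cases}$$
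By (6), it remains to show that $w=\sum_{j\le m}w_j$ satisfies $\mathbb E\,w(\nu)\ge1/4$.

*Case $\nu=1$.* Here $w=(m+1)/(4m)\ge1/4$.

*Case $2\le\nu\le m$.* Put $y=m/\nu\ge1$ and $J=\lfloor2y\rfloor\le m$. Of the two indices $j$ and $J+1-j$, the larger exceeds $y$. Therefore
$$2\sum_{j\le J}\min(j/y,1)\ge J(1+1/y)\ge(2y-1)(1+1/y)\ge2y,$$
and $w\ge y\nu/(4m)=1/4$.

*Case $\nu>m$.* For $i\in[m]$ we have $w(m+i)=1/4+(2i+1)/(4m)$, and $w=0$ beyond $2m$. By (7), $\Pr[\nu=m+i]\ge\Pr[\nu>2m]/m$.

Combining the three cases,
$$\mathbb E\,w(\nu)-\frac14\ge\Pr[\nu>2m]\Big(\sum_{i=1}^m\frac{2i+1}{4m^2}-\frac14\Big)\ge0.\qquad∎$$

## Appendix C: Proof of Theorem 3(a)

### A. Aim

We multiply the weights in (1) by independent random factors of mean $H_B$. On average, this multiplies the left side by $H_B$. We show that each term on the right stays, on average, within a factor $\Lambda$ of the weighted rate achievable on that layer alone.

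### B. Rates Achievable on One Layer

**Lemma 3.** Consider one layer, which the users receive independently with probabilities $p_k$. Let $S\ne\emptyset$ satisfy $p_k\ge\rho>0$ for all $k\in S$, and put $P=\sum_{k\in S}p_k$. Then the rates
$$R_k=\frac{p_k}{P+\ln(P/\rho)+4},\qquad k\in S,$$
with $R_k=0$ outside $S$, lie in the capacity region of the layer.

*Proof.* Let $T$ be the reception set and $c=1/(P+\ln(P/\rho)+4)$. Let $D_u$ be the union of $u$ independent copies of $T\cap S$. Spend time $cp_k$ on $\{k\}$ for each $k\in S$, and time $c\rho/(e^{u\rho}-1)$ on $D_u$ for each $u\ge1$. Discard the part of this time in which $D_u=\emptyset$, since it contributes nothing to (3). The time used is at most
$$cP+c\sum_{u\ge1}\min(1,uP)\frac\rho{e^{u\rho}-1}.$$
We split the sum into three ranges, using $\rho/(e^{u\rho}-1)\le1/u$ in the first two.

- The terms with $u\le1/P$ add up to at most $1$.
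- The terms with $1/P<u\le1/\rho$ add up to at most $1+\ln(P/\rho)$.
- The terms with $u>1/\rho$ add up to at most $1/(e-1)+\int_1^\infty dx/(e^x-1)<2$.

The total time is thus at most one.

Fix $k\in S$ and a $k$-cut $\mathcal F$. Let $\varphi(u)=\Pr[D_u\cup\{k\}\in\mathcal F]$ and $\Phi(u)=(1-p_k)^u\varphi(u)$. Then $\Phi$ is nonincreasing, $\Phi(0)=1$, and $\Phi(u)\to0$. The action $\{k\}$ contributes at least $cp_k(\Phi(0)-\Phi(1))$.

For $u\ge1$, the event $k\in D_u$ is independent of $D_u\cup\{k\}$. Hence
$$\begin{aligned}\mathbb E\,\chi_{\mathcal F}(D_u,T\cap S)&=\big(1-(1-p_k)^u\big)\big(\varphi(u)-(1-p_k)\varphi(u+1)\big)\\&\ge(e^{up_k}-1)\big(\Phi(u)-\Phi(u+1)\big),\end{aligned}$$
where we used $(1-p_k)^ue^{up_k}\le1$. Since $(e^{ux}-1)/x$ increases in $x$, the action $D_u$ contributes at least $cp_k(\Phi(u)-\Phi(u+1))$. These contributions telescope to $cp_k$, and Theorem 1 applies. ∎

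### C. Random Weights

Fix $\omega\in\mathbb R_+^K$. Let $\zeta_1,\dots,\zeta_K$ be independent on $[B]$, with $\Pr[\zeta_k\ge i]=1/i$. Then $\mathbb E\zeta_k=H_B$. Apply (1) to the weights $\omega_k\zeta_k$, with $\pi$ sorting them in decreasing order, and take expectations. Every $R\in\mathcal C^{\rm out}$ satisfies
$$H_B\sum_k\omega_kR_k\le\sum_q\mathbb E\,G_q,\qquad G_q=\max_{z>0}\ z\,p_q(\{k:\omega_k\zeta_k\ge z\}).$$

Let $h_q=\max_{R\in\mathcal C_q}\sum_k\omega_kR_k$. We will prove that
$$\mathbb E\,G_q\le\Lambda h_q.\tag{10}$$
This gives (a), because $\mathcal C^{\rm sep}$ is compact, convex and closed under lowering rates, and has support function $\sum_qh_q$.

Fix the layer, drop the index $q$, and write $p_k$ for the reception probability of user $k$. Serving a single user shows that $h\ge\omega_kp_k$. So $h=0$ implies $G=0$, and we may assume $h>0$.

The maximum that defines $G$ is attained in the fixed set $\mathcal Z=\{i\omega_k:i\in[B],\ \omega_k>0\}$, which has at most $KB$ elements. For a given $z$, only users with $\omega_k\ge z/B$ matter. Call such a user *heavy* if $zp_k>h/B$, and *light* otherwise.

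*Step 1: the mean.* Let $\mu_z=\sum_{k:\,\omega_k\ge z/B}p_k\min(\omega_k,z)$. We claim that
$$\min(z,\mu_z)\le\frac{B+\ln(KB^2)+4}{1-B^{-1}}\,h.\tag{11}$$
Assume $\mu_z>0$. Take $\rho=\mu_z/(zKB)$ and $S=\{k:\omega_k\ge z/B,\ p_k\ge\rho\}$. The users with $p_k<\rho$ contribute at most $Kz\rho=\mu_z/B$ to $\mu_z$. Also $P\le B\mu_z/z$, so $P/\rho\le KB^2$. Lemma 3 gives
$$h\ge\frac{(1-B^{-1})\,\mu_z}{B\mu_z/z+\ln(KB^2)+4}.$$
The right side increases with $\mu_z$. Replacing $\mu_z$ by $\min(z,\mu_z)$ yields (11).

*Step 2: heavy users.* We claim that
$$z\min\Big(1,\sum_{k\text{ heavy}}p_k\Big)\le4B(3+\ln B)\,h.\tag{12}$$
Assume that there is a heavy user. By adding heavy users one at a time, choose a set $S$ of them with $\min(1,\sum_{\rm heavy}p_k)\le P\le2$. Apply Lemma 3 with $\rho=h/(Bz)$, and put $y=zP/h$. Since $P/\rho=By$, we obtain $h\ge(zP/B)/(6+\ln(By))$. Using $\ln x\le x/2$,
$$y\le B\big(6+2\ln B+\ln(y/B)\big)\le B(6+2\ln B)+y/2.$$
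This proves (12).

*Step 3: light users.* Let $Z_z=\sum_{k\text{ light}}zp_k\mathbf 1\{\omega_k\zeta_k\ge z\}$. Its terms are independent and lie in $[0,h/B]$. Since $\Pr[\omega_k\zeta_k\ge z]\le\min(1,\omega_k/z)$, we have $\mathbb EZ_z\le\mu_z$.

Put $\epsilon=B^{-1/2}$ and $\theta=\epsilon B/h$. On $[0,h/B]$ we have $e^{\theta x}\le1+(1+\epsilon)\theta x$. Hence
$$\mathbb E\exp\big(\theta(Z_z-(1+\epsilon)\mu_z)\big)\le1.$$
For $\Delta=\max_{z\in\mathcal Z}[Z_z-(1+\epsilon)\mu_z]^+$, this gives $\mathbb Ee^{\theta\Delta}\le1+KB$. By Jensen's inequality,
$$\mathbb E\Delta\le h\ln(1+KB)/\sqrt B.\tag{13}$$

*Conclusion.* By the union bound, for every $z\in\mathcal Z$,
$$z\,p(\{k:\omega_k\zeta_k\ge z\})\le z\min\Big(1,\sum_{k\text{ heavy}}p_k\Big)+\min(z,Z_z).$$
Moreover, $\min(z,Z_z)\le(1+\epsilon)\min(z,\mu_z)+\Delta$. Now (11), (12) and (13) give (10). ∎

## Appendix D: Proof of Theorem 3(b)

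### A. Aim

We use Example 1, with $m,r,s$ fixed. We let $M\to\infty$ first and then $L\to\infty$, and $o(1)$ refers to this iterated limit. We show that $(1-mr/s-o(1))R^*\in\mathcal C^{\rm out}$, while $\alpha R^*\in\mathcal C$ forces $\alpha\le1/m+\beta/H_s+o(1)$. The ratio of these two values gives (b).

### B. A Point of the Outer Bound

Fix a permutation, and call the first $r$ users of each group in this order *early*. We choose the shares in (2) block by block and evaluate them with (4).

Give the whole shared block $i$ to user $(\ell,i_\ell)$ if it is the only early user among $(1,i_1),\dots,(m,i_m)$. Each early user of $G_\ell$ receives $(s-r)^{m-1}$ blocks. Up to $O(1/M)$, its rate is at least
$$(s-r)^{m-1}s^{1-m}L^\ell\ge(1-mr/s)L^\ell.$$

For $j>r$, give the $j$-th user of $G_\ell$ the share $1/(\beta j)$ of every layer of pool block $\ell$. These shares add up to at most $\ln(s/r)/\beta=1$. The prefix ending at this user contains $j$ users of $G_\ell$. Up to $O(1/M)$, its rate is therefore $j\beta L^\ell/(\beta j)=L^\ell$.

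Thus (2) holds for $(1-mr/s-o(1))R^*$ and every permutation.

### C. Converse

Let $\alpha R^*\in\mathcal C$, and take functions $g_q$ from Lemma 1. Let $g_b$ be their average over the layers of block $b$. Since $p_q$ is the same throughout a block,
$$\alpha R_k^*\le\sum_bP_b(S\cup\{k\})\big(g_b(S\cup\{k\})-g_b(S)\big),\qquad k\notin S.\tag{14}$$

Fix $\ell$. Start from $S_0=G_1\cup\dots\cup G_{\ell-1}$ and add the users of $G_\ell$ in a uniformly random order, obtaining sets $S_1,\dots,S_s$. Let $\sigma(a)$ be the position of $(\ell,a)$ in this order. Write $\Delta_jg=g(S_j)-g(S_{j-1})$.

In $P_b(S_j)$, the users of earlier groups contribute $O(L^{\ell-1})$, and the users of later groups are absent. All increments $\Delta_jg_b$ lie in $[0,1]$. Dividing (14) by $L^\ell$ therefore gives
$$\alpha\le\beta j\,\Delta_jg_{{\rm pool}\,\ell}+s^{1-m}\sum_{i\in[s]^m}\mathbf 1\{j\ge\sigma(i_\ell)\}\,\Delta_jg_i+o(1),$$
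uniformly in the order and in the functions $g_b$. Divide by $j$ and sum over $j\in[s]$. As the increments are nonnegative,
$$\alpha H_s\le\beta+s^{1-m}\sum_i\frac{\delta_{i\ell}}{\sigma(i_\ell)}+o(1),\qquad\delta_{i\ell}=g_i(S_s)-g_i(S_0).$$

The number $\delta_{i\ell}$ does not depend on the random order, and $\mathbb E[1/\sigma(i_\ell)]=H_s/s$. Taking expectations,
$$\alpha\le\frac\beta{H_s}+s^{-m}\sum_i\delta_{i\ell}+o(1).$$
For each $i$, the sum $\sum_\ell\delta_{i\ell}$ telescopes and is at most one. Averaging over $\ell\in[m]$ gives $\alpha\le\beta/H_s+1/m+o(1)$. ∎

## Appendix E: Proof of Theorem 4

The upper bound follows from $\mathcal C\subseteq\mathcal C^{\rm out}$ and Theorem 3(a). For the lower bound we use Example 2, with $D_a$ and $\nu$ as in Appendix B for $m=K$.

*Inter-layer coding.* Layer 1 always uses the action $D_{a_0}$. Every other layer spends time $1/(aH_{a_0})$ on $D_a$, for each $a\in[a_0]$.

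Fix a $k$-cut $\mathcal F$. Layer 1 reaches everyone, so it contributes $\Pr[D_{a_0}\in\mathcal F]$. Restricting to the event that $k$ is drawn exactly once, this is at least $(a_0/K)\Pr[\nu\ge a_0]$.

Each of the other $a_0^2$ layers has $\tau\ge1$ with probability $H_{a_0}/a_0$. By (8), together they contribute at least
$$a_0^2\cdot\frac{H_{a_0}}{a_0}\sum_{a\le a_0}\frac1{aH_{a_0}}\cdot\frac aK\Pr[\nu=a]=\frac{a_0}K\Pr[\nu\le a_0].$$
By Theorem 1, all users can have rate $a_0/K$, so the sum capacity is at least $a_0$.

*Separate coding.* Layer 1 carries sum rate at most one. On any other layer, (2) and $p_q(\pi[j])\le jp$ give $\sum_jR_{\pi(j)}/(jp)\le1$. Averaging over $\pi$ bounds the sum rate of that layer by $Kp/H_K$. Also
$$Kp\le-\ln(1-H_{a_0}/a_0)=(1+o(1))H_{a_0}/a_0.$$
The largest sum rate in $\mathcal C^{\rm sep}$ is thus at most
$$1+(1+o(1))\,a_0H_{a_0}/H_K=(1+o(1))\ln\ln K.\qquad∎$$

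## Appendix F: Proof of Lemma 2

*Necessity.* Suppose that a protocol is stable, and fix $\delta>0$. For each user with $\lambda_k>0$, encode $W_k$ into a word of length $\lfloor n\lambda_k\rfloor$, using a code of minimum distance greater than $\delta n$. Mask its symbols with independent uniform keys from $\Omega$, and use them as the first payloads of user $k$. Generate the arrivals and all further payloads from $\Omega$, and run the protocol for $n$ slots.

By stability and the law of large numbers, with probability tending to one at most $\delta n$ symbols of each word are undelivered. Every message is then recovered. By the Gilbert–Varshamov bound, the rates can be made to approach $\lambda$ as $\delta\to0$. Hence $\lambda\in\mathcal C$.

*Sufficiency.* Ignore the users with $\lambda_k=0$; the others have $\Pr[N_k\ge1]>0$. Put $b_k=\lfloor(1+\varepsilon/2)n\lambda_k\rfloor$. There are codes of length $n$ with vanishing error probability whose $k$-th message can describe any string of at most $b_k$ packets.

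The protocol works in frames of length $n'=n+K\lceil\sqrt n\rceil$. At the start of a frame, the transmitter takes the oldest packets of each queue, up to $b_k$ of them. It masks each message with a fresh uniform key and sends the messages with the code.

Through COF the transmitter knows which users decoded correctly. It repeats this one-bit verdict on layer 1 for $\lceil\sqrt n\rceil$ slots per user. A user accepts its packets only if it receives a positive verdict; otherwise they stay in the queue. Accepted packets are always correct, and the transmitter knows which were accepted.

Let $\sigma_{k,f}$ indicate acceptance in frame $f$. Because of the masking, the vectors $(\sigma_{k,f})_k$ are i.i.d. over frames and independent of the arrivals, and $\Pr[\sigma_{k,f}=1]\to1$ as $n\to\infty$.

Let $E_{k,f}$ count the arrivals during frame $f$. Let $Z_{k,f}$ count the packets that arrived before frame $f$ and are still queued after it. Then
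$$Z_{k,f}=[Z_{k,f-1}+E_{k,f-1}-b_k\sigma_{k,f}]^+.$$
The increment vectors are i.i.d., and for large $n$ every coordinate has negative mean. By the time-reversal argument of Loynes [16], $(Z_{k,f})_k$ converges in distribution from any initial value. Its limit is the coordinatewise supremum of the partial sums of the increments, which is finite almost surely.

At a fixed position in frame $f+1$, the queue lengths equal $(Z_{k,f})_k$ plus independent arrivals, so they also converge in distribution. Finally, start the first frame after a shared delay that is uniform on $\{0,\dots,n'-1\}$. The position of every late slot within its frame is then uniform, so the queue lengths converge in distribution over all slots. ∎
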